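\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}

\title{Sparse Time Series Estimation without Restricted Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasso guarantees rest on two properties of the sample: a deviation bound and a restricted eigenvalue (RE) condition. For weakly dependent series with no parametric model, the second is typically verified only when the sample size $T$ exceeds the square of the sparsity $s$. We show that the RE condition can be dropped. A short sequence of lasso problems, each pulled towards the solution of the previous one, estimates the best linear predictor given only a well-conditioned population covariance and deviation bounds at fixed parameter values. The sample Gram matrix may have sparse null vectors, and the result holds for general convex losses. Under mixing of two-dimensional projections, the estimator is consistent at the iid sample size $T\gg s\log(ep/s)$. Under an $L^r$-mixingale condition with $p/s\ge(\log T)^r$, we determine the minimax risk, $\min\{1,\sqrt{s/T}\,(p/s)^{1/r}\}$, at every sparsity level, and the estimator attains it. On the same class, lasso is inconsistent for every choice of penalty once $s\gg\sqrt T$. The quadratic sample size is thus a limitation of lasso and not of the estimation problem.
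\end{abstract}

\tableofcontents

\section{Introduction}

The standard analysis of high-dimensional estimators has two ingredients \cite{brt,nrwy}. The deviation bound (DB) says that the gradient of the empirical loss is small at the true parameter. The restricted eigenvalue (RE) condition says that the empirical loss is curved in every nearly sparse direction. For iid subgaussian samples, both hold once $T$ is of order $s\log p$, where $p$ is the number of predictors and $s$ the number of relevant ones.

Temporal dependence affects the two ingredients very differently. DB involves $p$ averages, which ordinary moment or tail inequalities control. RE involves about $p^s$ directions at once. A union bound over these directions needs exponential tails that weakly dependent data often lack. The usual substitute compares the sample and population covariance matrices entry by entry \cite{vdgb}, and it needs $T\gg s^2$.

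The work of Wong, Li and Tewari \cite{wlt16} shows the resulting gap clearly. They ask whether a sparse linear forecast can be estimated from a stationary series without assuming any data generating model. Their DB holds at a sample size polylogarithmic in $p$, but their RE bound forces $T\gtrsim(s\log p)^2$. Their simulations, meanwhile, scale with $T/(s\log p)$. Which scaling belongs to the problem?

This paper shows that the linear one does, under much weaker dependence conditions. We reach it by giving an estimator that does not need RE.

\subsection{Overview of the Paper}

The estimator, which we call the \emph{proximal lasso}, halves the $\ell_1$ penalty repeatedly and takes one proximal step at each level. We prove four results about it and about lasso.
\begin{enumerate}
\item \emph{No sample curvature is needed} (Theorem~\ref{thm:master}). For any convex empirical loss, curvature of the population loss and deviation bounds at fixed points give a sparse estimation rate.
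\item \emph{The iid sample size suffices under mixing} (Corollary~\ref{cor:main}). This covers polynomial $\alpha$-mixing with finitely many moments, and only two-dimensional projections have to mix.
\item \emph{The estimator is minimax for mixingales} (Theorem~\ref{thm:minimax}), with no upper limit such as $\sqrt T$ on the sparsity.
\item \emph{Lasso fails on that class when $s\gg\sqrt T$} (Theorem~\ref{thm:lasso}), even without noise and with an oracle choice of penalty.
\end{enumerate}

The idea is to run the same procedure on the population loss. This gives a deterministic path that converges geometrically, and along which only $O(s)$ coordinates are close to being active. Convexity stops the distance between the two paths from being amplified, while the $\ell_1$ penalty absorbs the noise in all other coordinates. The data therefore enter the proof only through gradients at a few nonrandom points.

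Two questions remain open. Under mixing, our error bound exceeds the iid rate by a logarithmic factor in some regimes (Remark~\ref{rem:log}). Also, our counterexample for lasso is a mixingale, and we do not know whether lasso can fail under the mixing assumptions. The proofs are in the appendices.

\subsection{Recent Work on High Dimensional Time Series}

Basu and Michailidis \cite{bm} proved RE at $T\gtrsim s\log p$ for stable Gaussian processes. For subweibull $\beta$-mixing series, the follow-up \cite{wlt20} to \cite{wlt16} needs $T\gtrsim(s\log p)^{1/\gamma}$, where $\gamma<1$ combines the tail and mixing exponents. Halder and Michailidis \cite{hm} need $T\gtrsim(s\log p)^{2/\gamma_2}$ for linear processes with tail exponent $\gamma_2$. The more general theories of Babii, Ghysels and Striaukas \cite{bgs} for $\tau$-mixing, and of Adamek, Smeekes and Wilms \cite{asw} for near-epoch dependence and mixingales, require $s=o(\sqrt T)$. For independent data, RE holds under weak moment conditions \cite{lm,oliveira}. Such results can be transferred by coupling when the whole vector process is $\beta$-mixing, but our assumptions provide no such coupling.

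Several ideas used here come from elsewhere. The steps are those of the proximal point method \cite{rock}. Geometrically decreasing penalties were analyzed by Xiao and Zhang \cite{xz} under a sample RE condition. The closest argument to ours is that of Amir, Livni and Srebro \cite{als}, building on the stability analyses in \cite{hrs,bfgt}. They use monotonicity of gradients to keep gradient descent near its population trajectory, for iid data and in Euclidean geometry. Applied directly, that comparison pays for the noise in all $p$ coordinates. Our addition is to combine it with a decreasing $\ell_1$ penalty and a bound on the nearly active set of the population path, which replaces $p$ by $s$.

Two other approaches avoid uniform conditions on the design. The ``RIPless'' theory of Cand\`es and Plan \cite{cp} treats a fixed signal, and multistage stochastic approximation \cite{anw} uses only population curvature. Both rely on fresh independent observations at each stage. The lower bounds of \cite{zwj}, which show that the RE constant matters for efficient algorithms, concern the worst signal for a fixed design. Here the parameter is fixed by the law of the data, so there is no conflict.

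\section{Preliminaries}

\paragraph{Proximal Lasso Procedure for Dependent Data}
Let $Z_t=(X_t,Y_t)\in\R^p\times\R$ be observed for $t=1,\dots,T$, where $T\ge5$. In forecasting, $X_t$ collects lagged values of a series and $Y_t$ is one of its present coordinates. A vector autoregression (VAR) is fitted one equation at a time. Put
\begin{equation}\label{eq:ls}
L_T(\theta)=\frac1{2T}\sum_{t=1}^T(Y_t-X_t'\theta)^2,\qquad L(\theta)=\E L_T(\theta),\qquad \theta^*=\argmin_\theta L(\theta).
\end{equation}
Thus $\theta^*$ is the best linear predictor, and no linear model is assumed. Lasso minimizes $L_T(\theta)+\lambda\|\theta\|_1$.

Fix $\lambda,\tau>0$ and let $\lambda_k=2^k\lambda$. Start from $\hat\theta_N=0$, where $\lambda_N\ge\|\nabla L_T(0)\|_\infty$, and compute
\begin{equation}\label{eq:prox}
\hat\theta_k=\argmin_{\theta\in\R^p}\Big\{L_T(\theta)+\lambda_k\|\theta\|_1+\frac\tau2\|\theta-\hat\theta_{k+1}\|^2\Big\},\qquad k=N-1,\dots,0 .
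\end{equation}
The proximal lasso is $\hat\theta=\hat\theta_0$. If we set $\hat\theta_k=0$ for $k\ge N$, then \eqref{eq:prox} holds for every $k\ge0$, so the choice of $N$ is immaterial. Each step is a lasso problem on augmented data, and for our choices of $\lambda$ there are typically $O(\log T)$ steps. The definition applies to any convex $L_T:\R^p\to\R$. In that case $\nabla L_T$ denotes a measurable choice of subgradient.

\paragraph{Matrix and Vector Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|V\|_{L^r}=(\E\|V\|^r)^{1/r}$ for a random variable or vector $V$. The restriction of $v$ to a set of coordinates $S$ is $v_S$. Let $\Sigma_X=\E X_tX_t'$ and $\hat\Gamma=T^{-1}\sum_tX_tX_t'$. Finally, $x_+=\max\{x,0\}$ and $\log_2^+x=(\log_2x)_+$.

\paragraph{A Brief Introduction to the Dependence Conditions}
For a stationary process, $\alpha(l)$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over events $A$ determined by times $t\le0$ and events $B$ determined by times $t\ge l$. The coefficient $\beta(l)\ge2\alpha(l)$ is the total variation distance between the joint law of these two stretches and the product of their laws.

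Mixingale conditions \cite{mcleish} restrict only conditional means. For unit vectors $a,b\in\R^{p+1}$ let
\begin{equation}\label{eq:eta}
\eta_t=(a'Z_t)(b'Z_t)-\E[(a'Z_t)(b'Z_t)] .
\end{equation}
For $r>2$ define
\[
\psi(l)=\sup_{a,b}\big\|\E[\eta_l\mid Z_t,\ t\le0]\big\|_{L^r},\qquad
\Lambda_r=\psi(0)+\sum_{i\ge0}2^{i/2}\psi(2^i).
\]
The sum is finite if $\psi(l)$ decays like $l^{-1/2-c}$ for some $c>0$.

\section{Main Results}

One condition replaces both RE and DB. Let $\mathcal L=\{\theta:L(\theta)\le L(0)\}$ and $\xi(\theta)=\nabla L_T(\theta)-\nabla L(\theta)$. Throughout, $1\le s\le p$.

\begin{defn}[Pointwise Deviation Bound]
Let $\sigma,\lambda>0$ and $\nu>2$. Condition $\mathrm{PDB}(\sigma,\lambda,\nu)$ holds if, for each nonrandom $\theta\in\mathcal L$ and each coordinate $j$,
\[
\E\,\xi_j(\theta)^2\le\frac{\sigma^2}T,\qquad
\PP\big(|\xi_j(\theta)|>y\big)\le\frac sp\Big(\frac{\lambda}{2y}\Big)^{\nu}\quad\text{for all }y\ge\lambda/2 .
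\]
\end{defn}

The condition concerns one scalar average at a time, and no supremum appears inside the probability. It remains true if $\lambda$ is increased.

\subsection{Assumptions}

\begin{assump}[Sparsity]\label{as:sparse}
At most $s$ coordinates of $\theta^*$ are nonzero.
\end{assump}

\begin{assump}[Stationarity]\label{as:stat}
The process $(Z_t)_{t\in\mathbb Z}$ is strictly stationary.
\end{assump}

\begin{assump}[Population Conditioning]\label{as:cond}
The eigenvalues of $\Sigma_X$ lie in $[\mu,M]$ with $\mu>0$, and $\E Y_t^2\le M$.
\end{assump}

\begin{assump}[Weak Dependence]\label{as:dep}
With $h=\log(ep/s)$, one of the following holds.
\begin{enumerate}
\item[(a)] \emph{Mixingale.} $\Lambda_r\le\Lambda$ for some $r>2$.
\item[(b)] \emph{Polynomial $\alpha$-mixing and tails.} For all unit $a,b$, the bivariate process $(a'Z_t,b'Z_t)$ has $\alpha(l)\le cl^{-\gamma_0}$, and $\|a'Z_t\|_{L^{2r}}\le K$. Moreover
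\[
\nu:=\frac{(\gamma_0+1)r}{\gamma_0+r}>2,\qquad \frac ps\le\Big(\frac Th\Big)^{\nu/2-1}.
\]
\item[(c)] \emph{Subweibull $\beta$-mixing and tails.} For all unit $a,b$, the same bivariate process has $\beta(l)\le2\exp(-cl^{\gamma_1})$, and $\PP(|a'Z_t|>y)\le2\exp\{-(y/K)^{\gamma_2}\}$ for $y>0$. Moreover $\gamma:=(1/\gamma_1+2/\gamma_2)^{-1}<1$ and $T\ge h^{2/\gamma-1}$.
\end{enumerate}
\end{assump}

The geometrically $\beta$-mixing subgaussian series of \cite{wlt16} fall under (c) with $\gamma=1/2$. The side conditions in (b) and (c) limit the dimension, and they become weaker as $s$ grows.

\subsection{Guarantees for the Pointwise Deviation Bound}

Define the target rate
\begin{equation}\label{eq:eps}
\varepsilon=\sqrt{\frac sT}\Big(\frac ps\Big)^{1/r}\ \text{ in case (a)},\qquad
\varepsilon=\sqrt{\frac{s\log(ep/s)}T}\ \text{ in cases (b) and (c)}.
\end{equation}

\begin{pr}[Pointwise Deviation Bound]\label{pr:pdb}
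Suppose Assumptions \ref{as:stat}--\ref{as:dep} hold. There are $\sigma$, $A_0$ and $\nu>2$, depending only on the constants in these assumptions, such that the loss \eqref{eq:ls} satisfies $\mathrm{PDB}(\sigma,A\varepsilon/\sqrt s,\nu)$ for every $A\ge A_0$.
\end{pr}

\subsection{Estimation and Prediction Errors}

The next theorem is the main result. It asks nothing of the empirical loss except convexity and PDB, and it allows approximate sparsity.

\begin{thm}[Master Theorem without RE]\label{thm:master}
Let $L_T:\R^p\to\R$ be a random convex function. Let $L$ be a convex function with $M$-Lipschitz gradient and minimizer $\theta^*$. Let $0<\tau\le M/3$, and suppose that
\begin{enumerate}
\item[(i)] $\ip{\nabla L(\theta)}{\theta-\theta^*}\ge3\tau\|\theta-\theta^*\|^2$ for all $\theta\in\mathcal L$;
\item[(ii)] $\|\theta^*_{S^c}\|_1\le\lambda s/\tau$ for some set $S$ with $|S|\le s$;
\item[(iii)] $\mathrm{PDB}(\sigma,\lambda,\nu)$ holds.
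\end{enumerate}
Put $\kappa=M/\tau$ and $D=L(0)-L(\theta^*)$. Then the proximal lasso satisfies
\[
\|\hat\theta-\theta^*\|_{L^2}\le\frac B\tau,\qquad
B=C_\nu\lambda\sqrt s+7\sigma\sqrt{\frac{\kappa s}T}\Big(3+\log_2^+\frac{\sqrt{\tau D}}{\lambda\sqrt s}\Big),
\]
where $C_\nu$ depends only on $\nu$. For the loss \eqref{eq:ls}, the in-sample prediction error satisfies $\|\hat\Gamma^{1/2}(\hat\theta-\theta^*)\|_{L^2}\le2B/\sqrt\tau$.
\end{thm}

\begin{cor}[Guarantee under Weak Dependence]\label{cor:main}
Suppose Assumptions \ref{as:sparse}--\ref{as:dep} hold and $\varepsilon\le1$. Take $\tau=\mu/3$ and $\lambda=A\varepsilon/\sqrt s$ with $A\ge A_0$. Then
\[
\|\hat\theta-\theta^*\|_{L^2}+\|\hat\Gamma^{1/2}(\hat\theta-\theta^*)\|_{L^2}
\le C\Big(\varepsilon+\sqrt{\frac sT}\,\log\frac e\varepsilon\Big)\le2C\varepsilon\log\frac e\varepsilon ,
\]
where $C$ depends only on $A$ and the constants in the assumptions. In particular, the proximal lasso is consistent whenever $\varepsilon\to0$.
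\end{cor}

\begin{rem}\label{rem:log}
In cases (b) and (c), $\varepsilon\to0$ means $T\gg s\log(ep/s)$. This is necessary even for iid Gaussian data, where $\varepsilon$ is the minimax rate \cite{rwy}. Our bound has exactly that order when $\log^2(e/\varepsilon)\lesssim\log(ep/s)$, which includes the regime $T\asymp s\log(ep/s)$. In general it is larger by a factor of order at most $1+\log T/\sqrt{\log(ep/s)}$.
\end{rem}

\begin{rem}
The tuning uses a lower bound on the smallest eigenvalue of $\Sigma_X$. It uses $s$ only through the ratio $p/s$, which may be replaced by $p$ in both $\lambda$ and $\varepsilon$. The excess forecast risk is also controlled, since $L(\hat\theta)-L(\theta^*)\le M\|\hat\theta-\theta^*\|^2/2$.
\end{rem}

\subsection{The Minimax Rate and the Failure of Lasso}

Fix $r>2$, $\mu\le1/2$, $M\ge2$ and $\Lambda\ge\Lambda_0(r)$, where $\Lambda_0(r)$ is a sufficiently large constant. Let $\mathcal P(s,p)$ be the set of laws satisfying Assumptions \ref{as:sparse}--\ref{as:cond} and \ref{as:dep}(a). Let $\varepsilon=\sqrt{s/T}\,(p/s)^{1/r}$ as in \eqref{eq:eps}.

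\begin{thm}[Minimax Rate]\label{thm:minimax}
For all $1\le s\le p$ and $T\ge5$,
\[
\inf_{\tilde\theta}\sup_{\mathcal P(s,p)}\|\tilde\theta-\theta^*\|_{L^2}\ge\tfrac14\min\{\varepsilon,1\},
\]
where the infimum is over all estimators. If $p/s\ge(\log T)^r$, the left side is at most $C\min\{\varepsilon,1\}$ with $C=C(r,\mu,M,\Lambda)$. This bound is attained by the proximal lasso when $\varepsilon\le1$, and by the zero estimator otherwise. Without any condition on $p/s$, uniformly consistent estimation is possible if and only if $\varepsilon\to0$.
\end{thm}

\begin{thm}[Lasso Needs a Quadratic Sample Size]\label{thm:lasso}
Let $T\to\infty$ with $s/\sqrt T\to\infty$ and $\log p\le T^{1/8}$. There are laws in $\mathcal P(s,p)$, with $Y_t=X_t'\theta^*$ and $\|\theta^*\|=1$, under which the following has probability tending to one. For every $\lambda>0$, every lasso solution $\tilde\theta$ satisfies $\|\tilde\theta-\theta^*\|>1/4$.
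\end{thm}

For instance, take $p=T^2$, $s=T^{3/4}$ and $r=20$. The proximal lasso then converges at the optimal rate $T^{-1/16}$, while lasso does not converge. In the other direction, the entries of $\hat\Gamma-\Sigma_X$ are uniformly $O_\PP(p^{2/r}/\sqrt T)$ by \eqref{eq:moment} below. The classical argument \cite{vdgb} therefore gives RE when $s\ll p^{-2/r}\sqrt T$. So $\sqrt T$ is the sparsity threshold of lasso on this class, up to the factor $p^{2/r}$.

\begin{rem}\label{rem:entry}
Like the subgaussian assumption of \cite{wlt16}, Assumption~\ref{as:dep} covers all linear combinations of the variables. Something of this kind is needed. Suppose the mixingale bound is imposed only on the products $X_{ti}X_{tj}$ and $X_{tj}(Y_t-X_t'\theta^*)$. Then no estimator is uniformly consistent for $s\gg\sqrt T$; see Appendix~\ref{app:lower}.
\end{rem}

\section{Examples}

The claims below are verified in Appendix~\ref{app:ex}.

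\begin{exmp}[Linear Processes with Heavy Tails and Long Memory]\label{ex:lin}
Let $Z_t=\sum_{i\ge0}A_i\mathcal E_{t-i}$, where the vectors $\mathcal E_t$ are iid and centered, with $\|v'\mathcal E_t\|_{L^{2r}}\le K\|v\|$ for all $v$. Suppose $\|A_i\|\le c(1+i)^{-\varrho}$ with $\varrho>3/4$. Then Assumption~\ref{as:dep}(a) holds with $\Lambda$ independent of the dimension. The coefficients need not be summable, and the innovations may be discrete.
\end{exmp}

\begin{exmp}[VAR with Omitted Variables]\label{ex:var}
Let $W_t=FW_{t-1}+\mathcal E_t$, with innovations as above and $\|F\|\le\rho<1$. Let $Y_t$ be a coordinate of $W_t$, and let $X_t$ be any subvector of $W_{t-1}$. Then Assumption~\ref{as:dep}(a) holds with $\Lambda=\Lambda(r,K,\rho)$. This includes the subgaussian and the misspecified VAR of \cite{wlt16}. One does not need to know how their mixing coefficients depend on $p$.
\end{exmp}

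\begin{exmp}[Quantile and Huber Regression]\label{ex:quant}
Let $L_T(\theta)=T^{-1}\sum_t\phi(Y_t-X_t'\theta)$ with $\phi$ convex and Lipschitz, and let $L=\E L_T$ be differentiable. Under stationarity and Assumption~\ref{as:dep}(b) or (c), PDB holds with $\lambda\asymp\sqrt{h/T}$. Theorem~\ref{thm:master} then applies whenever the population risk meets its conditions. No restricted strong convexity of the sample loss is required.
\end{exmp}

\appendix

\section{Proof of Master Theorem}

Define the \emph{population path} $(\theta_k)_{k\ge0}$ by \eqref{eq:prox} with $L$ in place of $L_T$. It is nonrandom, and $\theta_k=0$ for all large $k$. By optimality there is $z_k\in\partial\|\theta_k\|_1$ with
\begin{equation}\label{eq:kkt}
\nabla L(\theta_k)+\lambda_kz_k+\tau(\theta_k-\theta_{k+1})=0 .
\end{equation}
Let $U_k=\{j:|z_{kj}|>1/2\}$ be the set of nearly active coordinates. It contains the support of $\theta_k$.

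\begin{lm}[Population Path]\label{lm:pop}
Under conditions (i) and (ii) of Theorem~\ref{thm:master}, for every $k\ge0$,
\[
\theta_k\in\mathcal L,\qquad
\|\theta_k-\theta^*\|\le\frac{\lambda_k\sqrt s}\tau,\qquad
\ip{\nabla L(\theta_k)}{\theta_k-\theta^*}\le\frac{3\lambda_k^2s}\tau,
\]
and $|U_k|\le\min\{48\kappa s,\ 12MD/\lambda_k^2\}$.
\end{lm}

\begin{proof}
\emph{Step 1: the loss stays below $L(0)$.} Let $F_k=L+\lambda_k\|\cdot\|_1$. Comparing $\theta_k$ with $\theta_{k+1}$ in the $k$th problem gives
\[
F_k(\theta_k)+\tfrac\tau2\|\theta_k-\theta_{k+1}\|^2\le F_k(\theta_{k+1})\le F_{k+1}(\theta_{k+1}).
\]
For large $k$ the right side equals $L(0)$. By downward induction it is always at most $L(0)$. Hence
\begin{equation}\label{eq:descent}
L(\theta_k)+\tfrac\tau2\|\theta_k-\theta_{k+1}\|^2\le L(0),
\end{equation}
and $\theta_k\in\mathcal L$.

\emph{Step 2: geometric convergence.} Write $e_k=\theta_k-\theta^*$. The bound on $\|e_k\|$ holds for large $k$ because $\lambda_k\to\infty$. Assume it holds at $k+1$, so that $\tau\|e_{k+1}\|\le2\lambda_k\sqrt s$. By (ii),
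\[
-\ip{z_k}{e_k}\le\|\theta^*\|_1-\|\theta_k\|_1\le\sqrt s\,\|e_k\|+\lambda_ks/\tau .
\]
The inner product of \eqref{eq:kkt} with $e_k$ therefore gives
\[
\ip{\nabla L(\theta_k)}{e_k}+\tau\|e_k\|^2=\tau\ip{e_{k+1}}{e_k}-\lambda_k\ip{z_k}{e_k}
\le3\lambda_k\sqrt s\,\|e_k\|+\lambda_k^2s/\tau .
\]
Set $x=\tau\|e_k\|/(\lambda_k\sqrt s)$ and $g=\tau\ip{\nabla L(\theta_k)}{e_k}/(\lambda_k^2s)$. The last display reads $g+x^2\le3x+1$. Condition (i) gives $g\ge3x^2$, so $4x^2\le3x+1$ and $x\le1$. This closes the induction. It also gives $g\le3x+1-x^2\le3$.

\emph{Step 3: few nearly active coordinates.} The gradient of a smooth convex function is cocoercive, and $\nabla L(\theta^*)=0$. Hence
\[
\|\nabla L(\theta_k)\|^2\le M\ip{\nabla L(\theta_k)}{e_k}\le3\kappa\lambda_k^2s .
\]
Also $\tau\|\theta_k-\theta_{k+1}\|\le3\lambda_k\sqrt s\le\lambda_k\sqrt{3\kappa s}$, because $\kappa\ge3$. By \eqref{eq:kkt}, $\|z_k\|^2\le12\kappa s$.

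For the second bound, smoothness gives $\|\nabla L(\theta_k)\|^2\le2M\{L(\theta_k)-L(\theta^*)\}$. By \eqref{eq:descent}, $\tau^2\|\theta_k-\theta_{k+1}\|^2\le2\tau\{L(0)-L(\theta_k)\}$. Equation \eqref{eq:kkt} and the Cauchy--Schwarz inequality now yield $\lambda_k^2\|z_k\|^2\le2(M+\tau)D\le3MD$. Both bounds on $|U_k|$ follow from $|U_k|\le4\|z_k\|^2$.
\end{proof}

The next lemma is deterministic. Write $\xi_k=\xi(\theta_k)$ and define $E_k\ge0$ by
\[
E_k^2=\sum_{j\in U_k}\xi_{kj}^2+\sum_{j\notin U_k}\big(|\xi_{kj}|-\lambda_k/2\big)_+^2 .
\]

\begin{lm}[Comparison of the Two Paths]\label{lm:comp}
For every convex $L_T$ we have $\tau\|\hat\theta_0-\theta_0\|\le\sum_{k\ge0}E_k$. For the loss \eqref{eq:ls} we also have $2\sqrt\tau\,\|\hat\Gamma^{1/2}(\hat\theta_0-\theta_0)\|\le\sum_{k\ge0}E_k$.
\end{lm}

\begin{proof}
There are $\hat g_k\in\partial L_T(\hat\theta_k)$ and $\hat z_k\in\partial\|\hat\theta_k\|_1$ with $\hat g_k+\lambda_k\hat z_k+\tau(\hat\theta_k-\hat\theta_{k+1})=0$. Subtract \eqref{eq:kkt} and take the inner product with $d_k=\hat\theta_k-\theta_k$. This gives
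\begin{equation}\label{eq:diff}
Q_k+\tau\|d_k\|^2=\tau\ip{d_{k+1}}{d_k}-\ip{\xi_k}{d_k}-\lambda_k\ip{\hat z_k-z_k}{d_k},
\end{equation}
where $Q_k=\ip{\hat g_k-\nabla L_T(\theta_k)}{d_k}$. Convexity of $L_T$ gives $Q_k\ge0$.

For every $j$ we have $(\hat z_{kj}-z_{kj})d_{kj}\ge0$, by monotonicity of the subdifferential of $|\cdot|$. If $j\notin U_k$, then $\theta_{kj}=0$, so $\hat z_{kj}d_{kj}=|d_{kj}|$ and $(\hat z_{kj}-z_{kj})d_{kj}\ge|d_{kj}|/2$. The last two terms of \eqref{eq:diff} therefore add up to at most
\[
\sum_{j\in U_k}|\xi_{kj}||d_{kj}|+\sum_{j\notin U_k}\big(|\xi_{kj}|-\lambda_k/2\big)_+|d_{kj}|\le E_k\|d_k\| .
\]
Consequently
\begin{equation}\label{eq:rec}
Q_k+\tau\|d_k\|^2\le(\tau\|d_{k+1}\|+E_k)\|d_k\| .
\end{equation}
Dropping $Q_k$ gives $\tau\|d_k\|\le\tau\|d_{k+1}\|+E_k$. Since $d_k=0$ for large $k$, we get $\tau\|d_k\|\le\sum_{i\ge k}E_i$, which proves the first claim.

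For least squares, $Q_0=d_0'\hat\Gamma d_0$. By \eqref{eq:rec}, $Q_0\le\|d_0\|\sum_kE_k-\tau\|d_0\|^2\le(\sum_kE_k)^2/(4\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
The points $\theta_k\in\mathcal L$ and the sets $U_k$ are nonrandom, so PDB applies to each $\xi_{kj}$. With $y_k=\lambda_k/2$,
\[
\E\big(|\xi_{kj}|-y_k\big)_+^2\le\frac sp\int_{y_k}^\infty2(y-y_k)\Big(\frac\lambda{2y}\Big)^\nu dy
=\frac sp\cdot\frac{\lambda^2\,2^{-k(\nu-2)}}{2(\nu-1)(\nu-2)} .
\]
Summing over $j$ gives
\[
\|E_k\|_{L^2}\le\sigma\sqrt{|U_k|/T}+c_\nu\lambda\sqrt s\,2^{-k(\nu-2)/2},
\]
where $c_\nu$ depends only on $\nu$. Put $w=\sqrt{\tau D}/(\lambda\sqrt s)$. By Lemma~\ref{lm:pop},
\[
\sum_{k\ge0}\sqrt{|U_k|}\le\sqrt{48\kappa s}\sum_{k\ge0}\min\{1,2^{-k}w\}\le7\sqrt{\kappa s}\,(3+\log_2^+w).
\]
By Minkowski's inequality, $\lambda\sqrt s+\|\sum_kE_k\|_{L^2}\le B$ for a suitable $C_\nu$. The estimation bound follows from Lemma~\ref{lm:comp} and $\tau\|e_0\|\le\lambda\sqrt s$.

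For least squares, $e_0$ is nonrandom, so $\E\,e_0'\hat\Gamma e_0=\ip{\nabla L(\theta_0)}{e_0}\le3\lambda^2s/\tau$. Together with the second claim of Lemma~\ref{lm:comp}, this gives the prediction bound.
\end{proof}

\section{Proofs for Weakly Dependent Data}

We use the following form of Burkholder's inequality \cite{rio09}. For martingale differences $D_i$ and $r\ge2$,
\begin{equation}\label{eq:burk}
\Big\|\sum_iD_i\Big\|_{L^r}^2\le(r-1)\sum_i\|D_i\|_{L^r}^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:pdb}]
If $\theta\in\mathcal L$, then $\|\Sigma_X^{1/2}(\theta-\theta^*)\|\le\|\Sigma_X^{1/2}\theta^*\|\le\sqrt M$. Hence $\|\theta\|\le2\sqrt{M/\mu}$. The variable $\xi_j(\theta)$ is the centered average of $X_{tj}(X_t'\theta-Y_t)$. It thus equals $(1+\|\theta\|^2)^{1/2}\bar\eta$, where $\bar\eta=T^{-1}\sum_{t=1}^T\eta_t$ and $\eta_t$ has the form \eqref{eq:eta}. The prefactor is bounded, so it suffices to prove the two PDB inequalities for $\bar\eta$.

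\emph{Case (a).} We use a telescoping decomposition in the style of \cite{mcleish}. Let $\E_u$ denote conditional expectation given $(Z_t)_{t\le u}$. Since $\psi(2^i)\to0$, we have in $L^r$
\[
\eta_t=(\eta_t-\E_{t-1}\eta_t)+\sum_{m=1,2,4,\dots}(\E_{t-m}\eta_t-\E_{t-2m}\eta_t).
\]
The first terms are martingale differences with $L^r$ norm at most $2\psi(0)$. For fixed $m$, the terms with $t$ in one residue class modulo $m$ are martingale differences with norm at most $2\psi(m)$. If the classes have sizes $T_1,\dots,T_m$, then $\sum_i\sqrt{T_i}\le\sqrt{mT}$. Applying \eqref{eq:burk} to each class and summing gives
\begin{equation}\label{eq:moment}
\|\bar\eta\|_{L^r}\le\sigma/\sqrt T,\qquad\sigma=2\sqrt{r-1}\,\Lambda .
\end{equation}
Markov's inequality yields PDB with $\nu=r$ and $\lambda=2\sigma(p/s)^{1/r}/\sqrt T$.

\emph{Case (b).} The sequence $(\eta_t)$ inherits the mixing rate, and $\|\eta_t\|_{L^r}\le2K^2$. The condition $\nu>2$ is equivalent to $\gamma_0(1-2/r)>1$. Davydov's inequality $|\mathrm{Cov}(\eta_0,\eta_l)|\le8\alpha(l)^{1-2/r}\|\eta_0\|_{L^r}^2$ therefore gives $\sum_{t,u\le T}|\mathrm{Cov}(\eta_t,\eta_u)|\le\sigma^2T$ for a constant $\sigma\ge1$. This is the variance bound.

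Under these hypotheses, Rio's Fuk--Nagaev inequality \cite[Theorem 6.2 and (6.19a)]{rio17} states that, for all $x>0$ and $R\ge1$,
\[
\PP(T|\bar\eta|\ge4x)\le4\Big(1+\frac{x^2}{R\sigma^2T}\Big)^{-R/2}+\frac{CT}R\Big(\frac Rx\Big)^\nu .
\]
Take $R=\nu h$, $y_0=4e\sigma\sqrt{R/T}$ and $x=Ty/4$ with $y\ge y_0$. The first term is at most $4e^{-R}(y_0/y)^R\le4(s/p)(y_0/y)^\nu$. The second is at most $C(R/T)^{\nu/2-1}(y_0/y)^\nu$. By the condition on $p/s$, their sum is at most $C'(s/p)(y_0/y)^\nu$ for a constant $C'\ge1$. So PDB holds with $\lambda=2(C')^{1/\nu}y_0$.

\emph{Case (c).} The variance bound follows as in case (b). The variables $\eta_t$ are subweibull with exponent $\gamma_2/2$. The inequality of Merlev\`ede, Peligrad and Rio \cite[Theorem 1]{mpr}, in the form used in \cite{wlt20}, states that for $T>4$ and $y>1/T$,
\[
\PP(|\bar\eta|>y)\le T\exp\{-(Ty)^\gamma/C\}+\exp\{-Ty^2/C\}.
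\]
Let $y=uy_0$ with $u\ge1$ and $y_0=A_1\sqrt{h/T}$. The side condition gives $(hT)^{\gamma/2}\ge h$, and also $(hT)^{\gamma/2}\ge(\gamma/2)\log T$. For a large constant $A_1$, it follows that
\[
(Ty)^\gamma/C\ge u^\gamma(h+\log T+3/\gamma)\ge h+\log T+3\log u,\qquad Ty^2/C\ge h+3\log u .
\]
The probability is thus at most $2e^{-h}u^{-3}\le(s/p)u^{-3}$. So PDB holds with $\nu=3$ and $\lambda=2y_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We have $\nabla L(\theta)=\Sigma_X(\theta-\theta^*)$ and $D\le M/2$. Thus Theorem~\ref{thm:master} applies with $\tau=\mu/3$, $\kappa=3M/\mu$ and $\lambda\sqrt s=A\varepsilon$. The last inequality of the corollary holds because $\sqrt{s/T}\le\varepsilon$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

The constructions use a hidden regime that lasts a long time but has little effect on any fixed projection.

\begin{lm}[Hidden Regimes]\label{lm:hidden}
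Let $(H_t)$ be the stationary chain which at each step, independently with probability $1/n$, is redrawn from a law $\pi$, and otherwise keeps its value. Given the chain, let the $Z_t$ be independent $N(0,\Omega(H_t))$ vectors, where $\|\Omega(\cdot)\|\le5$. Suppose that, for all unit $a,b$,
\[
\big\|a'\{\Omega(H_0)-\E\Omega(H_0)\}b\big\|_{L^r}\le c/\sqrt n .
\]
Then $\Lambda_r$ is bounded by a constant depending only on $r$ and $c$.
\end{lm}

\begin{proof}
Gaussian moment bounds show that $\psi(0)$ is bounded in terms of $r$. For $l\ge1$,
\[
\E[\eta_l\mid H_t,Z_t,\ t\le0]=(1-1/n)^l\,a'\{\Omega(H_0)-\E\Omega(H_0)\}b .
\]
By Jensen's inequality, $\psi(l)\le cn^{-1/2}e^{-l/n}$. Finally, $\sum_i(2^i/n)^{1/2}e^{-2^i/n}$ is bounded uniformly in $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Suppose $\varepsilon\le1$ and $p/s\ge(\log T)^r$. Since $\varepsilon\ge T^{-1/2}$, we have $\log(e/\varepsilon)\le2\log T\le2(p/s)^{1/r}$. Corollary~\ref{cor:main} then gives risk $O(\varepsilon)$. The zero estimator always has risk at most $\sqrt{M/\mu}$. The statement on consistency follows from Corollary~\ref{cor:main} and the lower bound, which we prove next.

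\emph{Construction.} Let $m=\lfloor p/s\rfloor$ and $\omega=\min\{m^{1/r}T^{-1/2},s^{-1/2}\}$. Fix $s$ disjoint groups of $m$ coordinates. A draw $\zeta$ from $\pi$ has, independently in each group, one uniformly chosen entry equal to $\pm\omega$ with a fair sign. All its other entries vanish. Thus $\E\zeta=0$ and $\|\zeta\|^2=s\omega^2\le1$. Applying \eqref{eq:burk} to the groups $G$ gives, for every $v\in\R^p$,
\begin{equation}\label{eq:zeta}
\|v'\zeta\|_{L^r}^2\le(r-1)\,\omega^2m^{-2/r}\sum_G\Big(\sum_{j\in G}|v_j|^r\Big)^{2/r}\le\frac{(r-1)\|v\|^2}T .
\end{equation}
Let $(\zeta_t)$ be the chain of Lemma~\ref{lm:hidden} with $n=T$. Independently of it, let the $X_t$ be iid $N(0,I_p)$. For $\theta$ in the support of $\pi$, let $P_\theta$ be the law obtained by setting $Y_t=X_t'(\theta+\zeta_t)$.

Under $P_\theta$ we have $\Sigma_X=I_p$, $\theta^*=\theta$ and $\E Y_t^2=2s\omega^2\le2$. The conditional covariance matrix of $Z_t$ is
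\[
\Omega(\zeta)=\begin{pmatrix}I_p&\theta+\zeta\\(\theta+\zeta)'&2s\omega^2+2\theta'\zeta\end{pmatrix},
\qquad\|\Omega(\zeta)\|=1+\|\theta+\zeta\|^2\le5 .
\]
For unit $a,b$, we have $a'\{\Omega(\zeta)-\E\Omega(\zeta)\}b=v'\zeta$ for a nonrandom $v$ with $\|v\|\le4$. By \eqref{eq:zeta} and Lemma~\ref{lm:hidden}, $P_\theta\in\mathcal P(s,p)$ if $\Lambda_0(r)$ is large enough.

\emph{Bayes risk.} Draw $\theta$ from $\pi$. The chain is not redrawn at times $2,\dots,T$ with probability $(1-1/T)^{T-1}\ge1/e$. Condition on this event. Then $\theta$ and $\zeta_1$ are iid, and the data depend on them only through their sum. By symmetry, any estimator satisfies, conditionally,
\[
\E\|\tilde\theta-\theta\|^2=\tfrac12\E\big[\|\tilde\theta-\theta\|^2+\|\tilde\theta-\zeta_1\|^2\big]\ge\tfrac14\E\|\theta-\zeta_1\|^2=\tfrac12s\omega^2 .
\]
Since $m\ge p/(2s)$, we have $s\omega^2\ge\min\{\varepsilon^2,1\}/2$. The squared minimax risk is therefore at least $\min\{\varepsilon^2,1\}/(4e)$, and $4e<16$.
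\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
\emph{Step 1: the law.} Let $m=\min\{s,\lfloor T^{9/16}\rfloor\}$ and $S=\{1,\dots,m\}$. Let $\theta^*$ equal $m^{-1/2}$ on $S$ and zero elsewhere. A draw $u$ from $\pi$ has independent entries $\pm m^{-1/2}$ with fair signs on $S$, and vanishes elsewhere. Let $(u_t)$ be the chain of Lemma~\ref{lm:hidden} with $n=m^2$. With $G_t$ iid $N(0,I_p)$ and independent of the chain, set
\[
X_t=(I-u_tu_t')G_t,\qquad Y_t=X_t'\theta^* .
\]
The eigenvalues of $\Sigma_X$ lie in $[1-1/m,1]$, and $\E Y_t^2\le1$. For a unit vector $a$, write $a'Z_t=\tilde a'X_t$, where $\|\tilde a\|^2\le2$. Then $a'\Omega(u)b=\tilde a'\tilde b-(\tilde a'u)(\tilde b'u)$, and $\|\Omega(u)\|\le2$. By H\"older's inequality and \eqref{eq:burk}, $\|(\tilde a'u)(\tilde b'u)\|_{L^r}\le2(2r-1)/m$. Lemma~\ref{lm:hidden} shows that this law lies in $\mathcal P(s,p)$.

\emph{Step 2: a likely event.} Let $W=T^{-1}\sum_tG_tG_t'-I$ and $\delta=C\sqrt{m\log p/T}$, with $C$ a large absolute constant. Our growth conditions give $\delta^2\sqrt m\le C^2T^{-1/32}\to0$. Each of the following has probability tending to one.
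\begin{enumerate}
\item[(E1)] $u_1=\dots=u_T=:u$. This holds because $T/m^2\to0$.
\item[(E2)] $|v'Ww|\le\delta\|v\|\|w\|$ for all $m$-sparse $v,w$. This is the restricted isometry property of Gaussian matrices \cite{bddw}.
\item[(E3)] $|\sum_{j\in S}\sign(u_{1j})|>162\,\delta^2m$. This follows from the central limit theorem, since $\delta^2m=o(\sqrt m)$.
\end{enumerate}
Work on their intersection. Let $\tilde\theta$ be a lasso solution for some $\lambda>0$, and put $\Delta=\tilde\theta-\theta^*$. Suppose, for a contradiction, that $\|\Delta\|\le1/4$.

\emph{Step 3: the optimality conditions.} We have $\hat\Gamma\Delta=-\lambda z$ for some $z\in\partial\|\tilde\theta\|_1$. Since $L_T(\theta^*)=0$, we also have $\|\tilde\theta\|_1\le\|\theta^*\|_1$, so $\|\Delta\|_1\le2\sqrt m$. Let $P=I-uu'$ and $w=P\Delta$. Then $\|w\|\le1/4$ and $\|w\|_1\le9\sqrt m/4$. By (E1), $\hat\Gamma=P(I+W)P$, so $\hat\Gamma\Delta=w+PWw$.

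Split $w$ into blocks of $m$ coordinates in order of decreasing magnitude. The norms of the blocks sum to at most $\|w\|+\|w\|_1/\sqrt m\le3$. The matrix $P$ is a contraction that preserves the set of vectors supported on $S$. Hence (E2) gives
\begin{equation}\label{eq:lkkt}
w_S+f=-\lambda z_S,\qquad f=(PWw)_S,\qquad\|f\|\le3\delta .
\end{equation}

\emph{Step 4: counting wrong signs.} Let $J=\{j\in S:\tilde\theta_j\le0\}$. On $J$ we have $\Delta_j\le-m^{-1/2}$, so $|J|\le m/16$. On $S\setminus J$ we have $z_j=1$. Thus \eqref{eq:lkkt} gives $\lambda\sqrt{15m/16}\le1/4+3\delta$, and so $\lambda\sqrt m\le1/3$ for large $T$.

For $j\in J$ we have $w_j=\Delta_j-(u'\Delta)u_j\le-\frac34m^{-1/2}$. Therefore $|f_j|\ge|w_j|-\lambda\ge\frac13m^{-1/2}$, which implies $|J|\le81\delta^2m$.

Finally, $\hat\Gamma u=0$ and $\lambda>0$ force $u'z=0$. It follows that
\[
\Big|\sum_{j\in S}\sign(u_j)\Big|=\Big|\sum_{j\in J}\sign(u_j)(1-z_j)\Big|\le2|J|\le162\,\delta^2m ,
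\]
which contradicts (E3).
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:entry}]
Let $\theta$ have $s$ entries equal to $s^{-1/2}$ and all others zero. Let $H_t=\pm1$ be a fair sign, redrawn with probability $s^{-2}$ at each step. Given the signs, let the $X_t$ be independent $N(0,I+H_t\theta\theta')$. Consider the two laws with $Y_t=X_t'\theta$ and $Y_t=-X_t'\theta$. Both have $\Sigma_X=I$ and zero residuals. The regime changes each entry of the covariance matrix by at most $1/s$, so the proof of Lemma~\ref{lm:hidden} gives the mixingale bound for every product $X_{ti}X_{tj}$. With probability at least $(1-T/s^2)/2$ we have $H_1=\dots=H_T=-1$. Then $Y_1=\dots=Y_T=0$, and the two laws produce the same data, although their parameters are at distance $2$.
\end{proof}

\section{Verification of Assumptions for the Examples}\label{app:ex}

\paragraph{Linear Processes}
For $l\ge0$ let $V=\sum_{i\ge l}A_i\mathcal E_{l-i}$. The vector $Z_l-V$ is centered and independent of $(\mathcal E_t)_{t\le0}$. Hence
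\[
\E[\eta_l\mid\mathcal E_t,\ t\le0]=(a'V)(b'V)-\E[(a'V)(b'V)].
\]
By Jensen's and H\"older's inequalities and \eqref{eq:burk},
\[
\psi(l)\le2(2r-1)K^2\sum_{i\ge l}\|A_i\|^2\le C(1+l)^{1-2\varrho}.
\]
Since $2\varrho-1>1/2$, the sum $\Lambda_r$ is bounded in terms of $r$, $K$, $c$ and $\varrho$.

\paragraph{VAR with Omitted Variables}
Since $W_t=\sum_{i\ge0}F^i\mathcal E_{t-i}$, the process $Z_t$ is linear, with $\|A_0\|\le1$ and $\|A_i\|\le2\rho^{i-1}$ for $i\ge1$. Example~\ref{ex:lin} applies.

\paragraph{Quantile and Huber Regression}
Here $\xi_j(\theta)$ is the centered average of $-X_{tj}\phi'(Y_t-X_t'\theta)$, where $\phi'$ is the right derivative. Each summand is a function of two linear forms in $Z_t$, and it is bounded by a constant times $|X_{tj}|$. It therefore satisfies the mixing, moment and tail bounds used in cases (b) and (c) of Proposition~\ref{pr:pdb}, and those proofs apply unchanged.

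\end{document}
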